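# The Memory Cost of Interclass Hypothesis Sharing on Randomly Ordered Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The single-vector method of Fink, Shalev-Shwartz, Singer and Ullman has a mistake bound that does not depend on the number of classes $k$. It stores the first instance of every class, which takes $kn$ bits for instances in $\{\pm1\}^n$. We show that a constant fraction of this memory is indispensable. This holds even when the examples arrive in random order and one shared weight vector of constant $\ell_1$ norm separates same-class pairs from different-class pairs with unit margin. For $n\ge400\ln k$ and $n\le S\le\varepsilon kn$, with $\varepsilon$ an absolute constant, every $S$-bit learner makes $\Omega(k\sqrt{n/S}/\log^2k)$ expected mistakes on some such dataset. Yet a perfect classifier for that dataset takes only $O(k\log k+\log n)$ bits. A polynomial-time randomized algorithm matches the lower bound up to polylogarithmic factors on all such datasets, provided that $S$ exceeds $k+n$ by a polylogarithmic factor.

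## 1. Introduction

A marine biologist keeps a catalogue of individual whales. Some markings last a lifetime while others fade, and she can tell them apart only by meeting an animal twice. Once she knows which markings last, a short note per whale is enough. Until then she needs whole photographs. In this paper we ask how many identifications she must get wrong if she cannot keep them all.

Fink et al. (2006) gave an online model for such tasks. Classes are revealed during learning, and the first appearance of a class is not charged. Their *single-vector* method compares each instance with the first instance of every class, through one weight vector that all classes share. The complexity term in its mistake bound does not grow with the number of classes. Its memory does, because it retains every coordinate of every first instance. One might hope to keep the bound with far less memory, at least when the order is random and early examples can reveal which coordinates matter.

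We determine how far this hope can be realized. Suppose that the memory has room for $q$ instances. For the separable datasets and the range of memory sizes specified in Sec. 2, the optimal number of mistakes is $k/\sqrt q$, up to factors polynomial in the inverse margin and in logarithms. The lower bound holds however the learner encodes its data. In particular, room for a small constant fraction of the first instances still forces about $\sqrt k$ mistakes, while room for all of them gives $O(\log n)$ at constant margin.

Storing raw examples is standard when classes and features are learned together (Rebuffi et al., 2017), and several lower bounds support the practice. Brown et al. (2021) show that accurate batch learners may have to memorize examples of rare subpopulations. Closest to our work, Brown, Bun and Smith (2022) prove memory–sample tradeoffs for sparse multiclass classifiers. In these constructions each subpopulation has its own relevant coordinates. Here the relevant coordinates are shared, so a few repeated classes would reveal them for all classes. Chen et al. (2022) prove memory bounds for continual learning, with tasks in a prescribed order. To our knowledge, no earlier result gives a tradeoff for the setting studied here.

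Our lower bound combines two known difficulties: finding a hidden coordinate (Shamir, 2014), and finding evidence that exists only in pairs of examples (Diakonikolas et al., 2019; Dinur, 2020). We follow Shamir in measuring information under a null distribution, and Dinur in using hybrids over dyadic time intervals. We join the two by stopping the process at random when it becomes too informative, a device related to the truncation of Raz (2016).

## 2. Problem Setting

A dataset is a list of at most $m$ examples $(\mathbf x,y)\in\{\pm1\}^n\times\{1,\dots,k\}$, where $m\ge k\ge2$. It is presented in uniformly random order. On each trial the learner receives an instance, predicts a label, and is told the true label. A wrong prediction counts as a mistake only if the true label has appeared before.

An *$S$-bit learner* carries at most $S$ bits from one trial to the next. In the lower bound it may also use the trial number, a read-only random string and unlimited computation.

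Let $\odot$ denote the coordinate-wise product. For two distinct examples, put $\chi=1$ if their labels agree and $\chi=-1$ otherwise. For an integer $B\ge1$, the dataset is *$B$-separable* if there are $\mathbf u\in\mathbb R^n$ and $b\in\mathbb R$ with $\|\mathbf u\|_1+|b|\le B$ such that every such pair satisfies

$$\chi\cdot\big(\langle\mathbf u,\mathbf x\odot\mathbf x'\rangle-b\big)\ge1 .\tag{1}$$

This type of threshold condition is common in metric learning (Shalev-Shwartz et al., 2004). For example, the first synthetic dataset of Fink et al., in which four coordinates spell out the class, is $7$-separable. The learner knows $n,k,m$ and $B$.

The single-vector hypothesis $\mathbf u$ gives class $r$ the score $\langle\mathbf u,\mathbf x\odot\mathbf p^r\rangle$, where $\mathbf p^r$ is the first instance of that class. Under Eq. (1) the vector $\mathbf u/2$ has zero hinge loss in every order. The bound of Fink et al. is therefore at most $nB^2$.

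A standard multiplicative update (Littlestone, 1988) improves the dependence on $n$. Define

$$\boldsymbol\psi(\mathbf x,\mathbf x')=(\mathbf x\odot\mathbf x',\,1,\,-\mathbf x\odot\mathbf x',\,-1),$$

and keep a distribution $\mathbf w$ on these $2n+2$ features, initially uniform. Call a pair of distinct examples *bad* for $\mathbf w$ if $\chi\langle\mathbf w,\boldsymbol\psi\rangle\le1/(2B)$. To *update* on a bad pair, multiply each $w_j$ by $1+\chi\psi_j/(4B)$ and normalize.

**Lemma 1** *On a $B$-separable dataset there are at most $D=16B^2\ln(2n+2)$ updates.*

**Proof** By Eq. (1), some distribution $\mathbf w^\star$ has $\chi\langle\mathbf w^\star,\boldsymbol\psi\rangle\ge1/B$ on all pairs. Put $\eta=1/(4B)$. Since $a-a^2\le\ln(1+a)\le a$ for $|a|\le1/2$, each update decreases $\mathrm{KL}(\mathbf w^\star\|\mathbf w)$ by at least $\eta/B-\eta^2-\eta/(2B)=1/(16B^2)$. The initial divergence is at most $\ln(2n+2)$. ■

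Suppose we store all first instances and predict the class that maximizes $\langle\mathbf w,\boldsymbol\psi(\mathbf x,\mathbf p^r)\rangle$. On a mistake, either the true class or the predicted class supplies a bad pair. Hence $kn+O(k+Dn)$ bits suffice for at most $D$ mistakes.

Let $M^\star(S)$ be the least worst-case expected number of mistakes of an $S$-bit learner on $B$-separable datasets. Put $P=\kappa B^4\ln^3(mn)$, where $\kappa$ is a sufficiently large absolute constant. Secs. 4 and 5 show that there is an absolute constant $\varepsilon>0$ such that, if $B\ge9$, $m\ge k^2$ and $(k+n)P\le S\le\varepsilon kn$, then

$$\Omega\!\left(\frac{k\sqrt{n/S}}{\log^2k}\right)\ \le\ M^\star(S)\ \le\ O\!\left(B^2\log^5(mn)\;k\sqrt{n/S}\right).\tag{2}$$

## 3. Hiding rare classes among common ones

In this section we construct the hard datasets. Assume that $k$ is large, $n\ge400\ln k$ and $n\le S\le kn$. Set

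$$s=\lceil400\ln k\rceil,\quad N=\lfloor n/s\rfloor,\quad H=\frac SN+1,\quad h=\lceil2\log_2k\rceil,\quad T=\big\lceil110\sqrt{h^3H}\,\big\rceil .$$

Then

$$H\le3sS/n,\qquad T=O\big(\sqrt{S/n}\,\log^2k\big),\qquad T\le k^{0.6}.\tag{3}$$

We use $N$ blocks of $s$ coordinates. Leftover coordinates equal $1$ in every instance and are ignored. Choose a hidden block $i^\star$ uniformly. A *noisy copy* of a vector flips each coordinate independently with probability $1/10$. Every instance will be a fresh noisy copy of a *template*.

Each class $r$ independently draws two independent uniform sign vectors $\mathbf a^r,\tilde{\mathbf a}^r$ and one of two equally likely types.

- A *common* class has $T$ examples, all with template $\mathbf a^r$.
- A *rare* class has two examples. The later one has template $\mathbf a^r$. The earlier one has template $\tilde{\mathbf a}^r$, with block $i^\star$ overwritten by that of $\mathbf a^r$.

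Each example receives an independent uniform arrival time in $[0,T]$. The two templates of a rare class are exchangeable, so the order is uniform given the dataset. There are at most $kT\le k^2$ examples.

For two examples, the products $x_jx'_j$ in block $i^\star$ are independent. Their mean is $0.64$ if the labels agree and $0$ otherwise. By Hoeffding's inequality, with probability at least $1-1/k$ the block average is within $0.16$ of its mean for every pair. Eq. (1) then holds with $b=2$ and with $\mathbf u$ equal to $6.25/s$ on block $i^\star$ and zero elsewhere. In that event the dataset is $9$-separable, and the index $i^\star$ together with $s$ bits per class gives a perfect classifier.

The following calculation is only motivation. Call $[0,1)$ the *window*. Common classes say nothing about $i^\star$, so the learner needs both examples of a rare class. Only about a $1/T$ fraction of the first instances in the window are rare, and they look like the others. Each returns within the window with probability about $1/T$. A learner holding $q$ instances thus catches about $q/T^2$ useful pairs. If $T\gg\sqrt q$ it catches none, while about $k/T$ rare classes pass by. The noise prevents the learner from storing sums of instances and later cancelling the common ones.

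## 4. A lower bound for all learners

The window may contain many useful pairs, and a learner that found $i^\star$ could devote its whole memory to that block. We must show that this does not happen. We start with a lemma on noisy inputs. Information is measured in nats.

**Lemma 2** *Let $z$ be a uniform sign matrix whose columns form $N$ blocks, and let $X$ be a noisy copy of $z$. Let $\Sigma$ take at most $2^S$ values. For each $i$, let $\xi_i$ be a bit such that $Y_i=(\Sigma,\xi_i)$ is independent of $z$ given $X$. Let $Z$ be an independent random set of rows that contains each row with probability $\pi$. Write $z[Z,i]$ for the entries in rows $Z$ and block $i$. Then*

$$\frac1N\sum_{i=1}^N I\big(Y_i;\,z[Z,i]\ \big|\ Z,\text{ the other entries of }z\big)\le4\pi H .$$

**Proof** The entries of $z$ are independent. By the chain rule, the $i$th term is therefore at most $\pi\sum_jI(Y_i;z_j\mid z_{-j})$, where $j$ ranges over the entries in block $i$.

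Fix $z_{-j}$, and let $Q_\pm$ be the law of $Y_i$ given $X_j=\pm1$. By data processing, the information about $z_j$ is at most the information about $X_j$. For any law $Q$, the latter is at most

$$\tfrac12\big(\mathrm{KL}(Q_+\|Q)+\mathrm{KL}(Q_-\|Q)\big).$$

Take $Q$ to be the law of $Y_i$ given all of $z$. The information about $X_j$ given this $z$ is an average of the same two divergences, with weights at least $1/10$. Hence

$$I(Y_i;z_j\mid z_{-j})\le5\,I(Y_i;X_j\mid z).$$

Given $z$, the entries of $X$ are independent. Writing $X^{(i)}$ for block $i$, we get

$$\sum_jI(Y_i;X_j\mid z)\le I(\Sigma;X^{(i)}\mid z)+\ln2,\qquad\sum_iI(\Sigma;X^{(i)}\mid z)\le S\ln2 .$$

The lemma follows because $5\ln2<4$. ■

Fix a deterministic $S$-bit learner, and let $\Sigma_t$ be its state after the examples that arrive before time $t$.

For $\ell\ge0$, split the window into $2^\ell$ equal half-open *$\ell$-intervals*. Assign a *level* to each rare class:

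- level $-1$ if neither of its examples is in the window;
- level $0$ if exactly one is;
- level $\ell\ge1$ if its examples share an $(\ell-1)$-interval but not an $\ell$-interval.

To *unlink* a rare class is to use $\tilde{\mathbf a}^r$ unchanged as its earlier template. Let $\mathbb P_\ell$ be the distribution in which all classes of level greater than $\ell$ are unlinked. A class of level greater than $h$ exists with probability at most $k2^{-h}\le1/k$. Thus $\mathbb P_h$ is within total variation distance $1/k$ of the distribution in Sec. 3.

For $t\le1$, the *context* $\Gamma_t$ consists of $i^\star$, the labels and times of the examples before $t$, and the type and vector $\mathbf a^r$ of each class seen at least twice before $t$. It determines all earlier contexts.

An example in an $\ell$-interval $J=[t_0,t_1)$ is *open* in $J$ if it is the only example of its class before $t_1$. It is *marked* if, in addition, its class is rare of level $\ell$.

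**Lemma 3** *Under $\mathbb P_\ell$, condition on $\Gamma_{t_1}$ and on all instances before $t_0$. The templates of the open examples of $J$ are then independent and uniform. Independently of these templates, each open example is marked independently with a probability $\pi_J$ that depends only on $J$. Moreover, $\pi_J\le6\cdot2^{-\ell}/T^2$ if $\ell\ge1$, and $\pi_J\le6/T$ if $\ell=0$.*

**Proof** Classes are independent given $i^\star$. About the class of an open example, the conditioning reveals only that it has one arrival before $t_1$, at a given time. Its first template is uniform whatever its type and arrival times.

The density of being common with this observation is $\frac12(1-t_1/T)^{T-1}\ge1/(2e)$. The density of being rare with this observation, with the second example in a given subset of $[t_1,T]$ of length $L$, is $L/T^2$. Neither density depends on the observed time. Marking corresponds to $L\le2^{-\ell}$ if $\ell\ge1$, and to $L=T-1$ if $\ell=0$. ■

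We next attach a number $g_J(\Gamma_{t_1},\sigma)$ and a random *alarm* to each interval, where $\sigma$ is a state of the learner. Alarms exist only in the analysis and do not affect the learner. The definition proceeds from $\ell=h$ down to $\ell=0$.

Fix an $\ell$-interval $J=[t_0,t_1)$, a context $\Gamma_{t_1}$, a state $\sigma$, and a sign matrix $z$ with one row for each open example. Run the learner through $J$ from state $\sigma$, generating instances as follows.

- An open example is a noisy copy of its row of $z$.
- The earlier example of a rare class with both examples in $J$ is uniform.
- Any other example of a class $r$ is a noisy copy of $\mathbf a^r$, which is part of the context.

Let $W_z$ be the joint law of the final state and of the bit saying whether any previously defined alarm of a subinterval of $J$ rang. For a set of rows $Z$, let $W_{z,Z}$ be the average of this law over uniform redrawings of $z[Z,i^\star]$. Define

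$$g_J(\Gamma_{t_1},\sigma)=\mathbb E_{z,Z}\,\mathrm{KL}(W_z\,\|\,W_{z,Z}),$$

where $z$ is uniform and $Z$ independently contains each row with probability $\pi_J$.

In a run we evaluate $g_J$ at $\sigma=\Sigma_{t_0}$. If $\ell\ge1$, the alarm of $J$ rings, by a fresh coin, with probability

$$\frac{\lambda g_J}{1+\lambda g_J},\qquad\text{where }\lambda=50h^2 .$$

The window itself has no alarm.

**Lemma 4** *For every $\ell$-interval $J$ with $0\le\ell\le h$, we have $\mathbb E_0\,g_J\le4\pi_JH$.*

**Proof** Under $\mathbb P_0$ no linked class has two examples in the window. Hence $i^\star$ is independent of the pair consisting of $\Sigma_{t_0}$ and the rest of $\Gamma_{t_1}$. Fix this pair.

In the experiment defining $W_z$, the joint law of $z$, the open instances and the final state does not depend on $i^\star$. The alarm bit may depend on $i^\star$. It depends on $z$ only through states of the learner, and hence only through the noisy open instances. For $i^\star=i$, the number $g_J$ is exactly the $i$th conditional information in Lemma 2. Averaging over $i$ proves the claim. ■

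**Lemma 5** *Let $E$ be an event determined by the types, the labelled arrival times, the state $\Sigma_1$ and the instances after the window. Then*

$$\text{(a)}\ \ \mathbb P_h(E)\ge\mathbb P_0(E)-\tfrac15,\qquad\qquad\text{(b)}\ \ \mathbb P_0(E)\,\ln\frac1{\mathbb P_{-1}(E)}\le\frac{24H}T+1 .$$

**Proof** Fix $0\le\ell\le h$. Let $\Xi$ consist of $i^\star$, all types and labelled times, and all vectors $\mathbf a^r,\tilde{\mathbf a}^r$, with two omissions. For classes of level $\ell$ we omit block $i^\star$ of $\tilde{\mathbf a}^r$. For classes of greater level we omit $\tilde{\mathbf a}^r$ entirely. The law of $\Xi$ is the same under $\mathbb P_\ell$ and $\mathbb P_{\ell-1}$. Each omitted entry is used in at most one example, and never after the window.

For each $\ell$-interval, $\Xi$ determines the context, the marked set $Z$, and the matrix $z$ of open templates under $\mathbb P_\ell$. Given $\Xi$ and the past, the final state and subinterval alarm bit have law $W_z$ under $\mathbb P_\ell$, and law $W_{z,Z}$ under $\mathbb P_{\ell-1}$. Given $\Xi$, the instances after the window are independent of the past and have the same law in both cases.

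For (b), take $\ell=0$. By Lemmas 3 and 4, the divergence of the law of $(\Xi,\Sigma_1)$ under $\mathbb P_0$ from its law under $\mathbb P_{-1}$ is at most $\mathbb E_0\,g_{[0,1)}\le24H/T$. By data processing, it is at least $\mathbb P_0(E)\ln(1/\mathbb P_{-1}(E))-\ln2$.

For (a), take $\ell\ge1$. Form a transcript that starts with $\Xi$ and visits the $\ell$-intervals in order. For each interval, it first records whether that interval's alarm rings. It then records the final state and the subinterval alarm bit. The transcript stops as soon as it records any alarm ringing.

Given the transcript so far, the alarm of $J$ has the same probability under both distributions. By the chain rule, the divergence of the transcript under $\mathbb P_\ell$ from the transcript under $\mathbb P_{\ell-1}$ is

$$\sum_J\mathbb E_\ell\!\left[\mathbf 1\{J\text{ is reached}\}\,\frac{\mathrm{KL}(W_z\|W_{z,Z})}{1+\lambda g_J}\right]=\frac1\lambda\sum_J\mathbb E_\ell\!\left[\mathbf 1\{J\text{ is reached}\}\,\frac{\lambda g_J}{1+\lambda g_J}\right]\le\frac1\lambda .$$

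The equality uses Lemma 3. The inequality holds because each term of the second sum is the probability of stopping at the alarm of $J$, and these events are disjoint.

Let $U_\ell$ be the event that no alarm of an $\ell'$-interval with $\ell'>\ell$ rings. The transcript determines whether $U_{\ell-1}$ holds, and if it does, the transcript contains $\Sigma_1$. Pinsker's inequality gives

$$\mathbb P_\ell(E\cap U_\ell)\ \ge\ \mathbb P_\ell(E\cap U_{\ell-1})\ \ge\ \mathbb P_{\ell-1}(E\cap U_{\ell-1})-\frac1{10h}.$$

Since $U_h$ always holds, iterating yields $\mathbb P_h(E)\ge\mathbb P_0(E\cap U_0)-1/10$. Finally, by Lemmas 3 and 4,

$$1-\mathbb P_0(U_0)\le\lambda\sum_{\ell=1}^h\ \sum_{\ell\text{-intervals }J}\mathbb E_0\,g_J\le\frac{1200\,h^3H}{T^2}\le\frac1{10}.\qquad■$$

We can now prove the lower bound.

**Theorem 1** *There are absolute constants $\varepsilon>0$ and $k_0$ such that the following holds whenever $k\ge k_0$, $n\ge400\ln k$ and $n\le S\le\varepsilon kn$. For every randomized $S$-bit learner there is a $9$-separable dataset of at most $k^2$ examples on which, in uniformly random order, the learner makes*

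$$\Omega\!\left(\frac{k\sqrt{n/S}}{\log^2k}\right)$$

*expected mistakes. The dataset has a perfect classifier described by $O(k\log k+\log n)$ bits.*

**Proof** Fix the learner's random string, and let $M_0=\lfloor k/(12T)\rfloor$. By Eq. (3), for large $k$ we have $M_0\ge k/(24T)$ and $\ln(M_0/4)\ge\frac13\ln k$.

Call the second example of a level-$0$ class a *return*. The number of returns is binomial with mean $(k/T)(1-1/T)\ge6M_0$. It is therefore at least $3M_0$ with probability $1-o(1)$. Let $G$ be the event that there are at least $3M_0$ returns and that at least $M_0$ of the first $2M_0$ are classified correctly.

Under $\mathbb P_{-1}$, condition on the set of level-$0$ classes. The pairs (time, instance) of their returns are independent, identically distributed, and independent of all other examples. Hence the assignment of these labels to the returns is a uniform bijection, even given the rest of the stream. If there are at least $3M_0$ returns, each of the first $2M_0$ is classified correctly with conditional probability at most $1/M_0$. Thus

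$$\mathbb P_{-1}(G)\le\binom{2M_0}{M_0}M_0^{-M_0}\le(4/M_0)^{M_0}.$$

By Eq. (3), $24H/T\le1728\,\varepsilon sM_0$. Lemma 5(b) gives

$$\mathbb P_0(G)\le\frac{1728\,\varepsilon sM_0+1}{\frac13M_0\ln k}\le\frac1{10}$$

for sufficiently small $\varepsilon$ and large $k$.

Under $\mathbb P_0$, the learner therefore makes at least $M_0$ mistakes after the window with probability at least $9/10-o(1)$. By Lemma 5(a), the same event has probability at least $7/10-o(1)$ under $\mathbb P_h$, and hence under the distribution of Sec. 3. With probability at least $1/2$, it occurs and the hidden block separates the dataset.

Averaging over the random string, some such dataset causes at least $M_0/2$ expected mistakes. Eq. (3) completes the proof. ■

## 5. A matching algorithm

We now describe a learner that attains the same rate. It works in *phases*, during each of which the distribution $\mathbf w$ of Sec. 2 is fixed. It keeps short records for making predictions, and a random sample of whole examples for finding bad pairs.

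Let $\Lambda=\lceil4\ln m\rceil$ and $d=16B^2\Lambda$, and let $\nu$ be an integer with $\Lambda\le\nu\le k$. At the start of each phase we draw $d$ features independently from $\mathbf w$, as in the sparsification argument of Schapire et al. (1998). Their indices are kept permanently.

A *record* of an example holds the phase number and the coordinates of the instance that these features use. Each class has at most one record. A record *accepts* $\mathbf x$ if the $d$ features of its phase, evaluated on the recorded instance and $\mathbf x$, have positive sum. It *errs* if it accepts an instance of another class or rejects one of its own. The algorithm is given in Fig. 1.

> **For** each trial:
>
> 1. Receive $\mathbf x$. Predict a class whose record accepts $\mathbf x$, or any label if there is none.
> 2. Receive $y$. If some records err, delete the one with the smallest label.
> 3. If $y$ has no record from the current phase, write a record of $(\mathbf x,y)$, overwriting any older one. In that case, with probability $\Lambda/\nu$, also put $(\mathbf x,y)$ in the cache.
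> 4. If $(\mathbf x,y)$ and an earlier cached example form a bad pair, update $\mathbf w$ on one such pair, empty the cache, and start a new phase.

*Figure 1. Learning with short records and a sampled cache.*

We first analyze the algorithm with an unlimited cache. Overwriting a record does not count as deleting it. If a mistake occurs and no record errs, then the true class has lost its record to an earlier deletion, and it now receives a new one. Hence

$$\text{number of mistakes}\ \le\ 2\cdot\text{number of deletions}.\tag{4}$$

The difficulty is that a record may be used long after its phase has ended.

We use the following case of the self-bounding inequality of McDiarmid and Reed (2006). Let $V\ge0$ be a function of independent variables, and let $V_j$ be its infimum over the $j$th variable. If $V-V_j\le1$ for all $j$ and $\sum_j(V-V_j)\le2V$, then

$$\Pr\big(V\le\tfrac12\mathbb EV\big)\le e^{-\mathbb EV/18}.\tag{5}$$

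**Lemma 6** *Condition on the history before a phase. The expected number of records of that phase that are ever deleted is $O(\Lambda^3\sqrt{k\nu})$. With probability $1-O(m^{-3})$, its cache holds at most $12k\Lambda/\nu$ examples.*

**Proof** Throughout, "bad" refers to the $\mathbf w$ of this phase. We may discard events of probability $O(m^{-3})$, since there are at most $m$ deletions. By Hoeffding's inequality, the sampled features misjudge a given pair that is not bad with probability at most $e^{-d/(8B^2)}\le m^{-8}$. So fix a feature sample that misjudges only bad pairs.

Generate the order of the remaining examples by giving each an independent exponential arrival time of mean one. The earliest remaining example of a class is its *leader*. Let $A_\alpha$ be the set of leaders that arrive by time $\alpha$. Let $\theta$ be the time of the last trial of the phase.

*Step 1: few records are exposed during the phase.* A record is *exposed* when a later example first forms a bad pair with its example. Consider the run in which the phase never ends. Given the order, its records and exposure times do not depend on the cache coins. If at least $\nu$ records are exposed, then one of the first $\nu$ is cached, except with probability $(1-\Lambda/\nu)^\nu\le m^{-4}$. We may thus assume that the phase ends no later than the $\nu$th exposure.

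Each trial deletes at most one record, so at most $\nu$ records of the phase are deleted by time $\theta$. A record of a non-leader is written only after such a deletion. Hence there are at most $\nu$ of these, and at most $2k$ records in all. A Chernoff bound gives the claim about the cache. It remains to count deleted records of leaders.

*Step 2: a bound on the length of the phase.* For sets of examples $A,C$, let $\mu(A,C)$ be the largest number of bad pairs in $A\times C$ with distinct first members and distinct second members. Let $C_\beta$ contain each remaining example independently with probability $1-e^{-\beta}$, independently of $A_\alpha$. Put

$$F(\alpha,\beta)=\mathbb E\,\mu(A_\alpha,C_\beta).$$

A class with $c$ remaining examples contributes to $A_\alpha$ with probability $1-e^{-c\alpha}$, and its contribution is a uniform example. So for positive integers $i,j$, the set $A_{i\alpha}$ can be coupled to lie in a union of $i$ independent copies of $A_\alpha$. Likewise, $C_{j\beta}$ is a union of $j$ independent copies of $C_\beta$. Since $\mu$ is subadditive in each argument,

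$$F(i\alpha,j\beta)\le ij\,F(\alpha,\beta).\tag{6}$$

Suppose first that $F(1,1)\ge50\nu$. By continuity, choose $\alpha_0\le1$ with $F(\alpha_0,\alpha_0)=50\nu$. Realize each arrival time as the first point of a unit-rate Poisson process. Let $C_{\alpha_0}$ be the set of examples with a point in $(\alpha_0,2\alpha_0]$.

The variable $V=\mu(A_{\alpha_0},C_{\alpha_0})$ is a function of independent variables: one per class for $A_{\alpha_0}$, and one per example for $C_{\alpha_0}$. Removing an element from either set lowers $V$ by at most one, and only the $2V$ endpoints of a fixed maximum matching can lower it. By Eq. (5), $V\ge25\nu$ except with probability $e^{-\nu}$.

Condition on both sets and on the arrival times of the leaders in $A_{\alpha_0}$. Fix a maximum matching, and consider one of its pairs.

- If the second member is in $A_{\alpha_0}$, the later of the two leaders exposes the record of the earlier.
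- Otherwise, the second member has not arrived by time $\alpha_0$ with probability at least $e^{-\alpha_0}\ge1/e$, independently across pairs. It then arrives by time $2\alpha_0$ and exposes the record of the first member.

A leader belongs to at most two pairs. By a Chernoff bound, at least $\nu$ records are exposed by time $2\alpha_0$ in the never-ending run, except with probability $e^{-\nu}$. Step 1 now gives $\theta\le2\alpha_0$.

If instead $F(1,1)<50\nu$, put $\alpha_0=1$. In either case we may assume that all examples arrive by time $\Lambda$, since this fails with probability at most $m^{-3}$. Thus $\alpha=\Lambda\alpha_0$ satisfies

$$\theta\le\alpha,\qquad F(\alpha,\alpha)\le50\Lambda^2\nu .\tag{7}$$

*Step 3: early deletions.* Let $K=1+\lceil\sqrt{k/\nu}\,\rceil$ and $\beta=\Lambda K\alpha$. Let $C$ be the set of examples that actually arrive by time $\beta$. The deleted records and the examples that delete them form a matching of bad pairs. So the number of leader records deleted by time $\beta$ is at most

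$$\mu(A_\alpha,C\setminus A_\alpha)+\mu(A_\alpha,A_\alpha).$$

Given $A_\alpha$ and its arrival times, the other examples belong to $C$ independently, each with probability at most $1-e^{-\beta}$. The first term therefore has expectation at most $F(\alpha,\beta)$.

For the second term, color the classes red or blue at random. In expectation, a quarter of a maximum matching goes from red to blue. For a fixed coloring, the blue leaders in $A_\alpha$ lie among the blue examples that arrive by time $\alpha$. That set is independent of the red leaders and is distributed as the blue part of $C_\alpha$. Hence the second term has expectation at most $4F(\alpha,\alpha)$.

By Eqs. (6) and (7), the expected number of early deletions is $O(\Lambda^3K\nu)$.

*Step 4: late deletions.* If $K\alpha\ge1$, then $\beta\ge\Lambda$ and no example arrives after $\beta$. Suppose $K\alpha<1$. A record is removed when its class next appears in a later phase. If it survives beyond $\beta$, its class thus has an arrival in $[0,\alpha]$ and none in $(\alpha,K\alpha]$.

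An example falls in the latter interval with probability $p=e^{-\alpha}-e^{-K\alpha}\ge(K-1)\alpha/e$. For a class with $c$ remaining examples, the event has probability at most

$$c\,\alpha(1-p)^{c-1}\le\frac\alpha p\le\frac e{K-1}.$$

The expected total is therefore $O\big(\nu+\Lambda^3K\nu+k/(K-1)\big)=O(\Lambda^3\sqrt{k\nu})$. ■

**Theorem 2** *Let $(k+n)P\le S\le kn$. There is a randomized polynomial-time $S$-bit learner whose expected number of mistakes on any $B$-separable dataset, presented in uniformly random order, is*

$$O\big(B^2\log^5(mn)\;k\sqrt{n/S}\big).$$

**Proof** Run Fig. 1 with $\nu=\lceil24\Lambda kn/S\rceil$. The assumptions give $\Lambda\le\nu\le k$. If the cache would exceed $12k\Lambda/\nu$ examples, stop learning and predict arbitrarily.

The cached instances occupy at most $S/2$ bits. Their labels and the records take $O(k(d+\log D))$ bits. We store $\mathbf w$ through its update vectors, in $O(Dn)$ bits. The sampled feature indices take $O(Dd\log(2n))$ bits. For large $\kappa$, these last three terms total at most $(k+n)P/2\le S/2$.

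There are at most $m$ nonempty phases. By Lemma 6 the cache overflows with probability $O(m^{-2})$, which adds $O(1)$ expected mistakes. By Lemma 1 there are also at most $D+1$ phases. Lemma 6 and Eq. (4) bound the expected number of mistakes by $O(D\Lambda^3\sqrt{k\nu})$. Substituting $D$ and $\nu$ proves the theorem. ■

## 6. Discussion

We showed that the single-vector method owes its independence from the number of classes to its store of first instances. On the separable, randomly ordered data covered by Eq. (2), room for $q$ instances gives about $k/\sqrt q$ mistakes at constant $B$. Up to polylogarithmic factors, no encoding does better than short records and a random cache. Between $\varepsilon kn$ and $2kn$ bits, the optimum falls from $\Omega(\sqrt k/\log^2k)$ to $O(\log n)$.

Theorem 1 applies equally to the hybrid and general mixing models of Fink et al. whenever they include the single-vector hypotheses with first-instance features. Theorem 2 needs the common threshold of Eq. (1), which is stronger than zero hinge loss. It covers independent samples that satisfy Eq. (1), but our lower bound uses classes with exactly two examples. The tradeoff for independent sampling remains open, as do the exact dependence on $B$ and the location of the drop between $\varepsilon kn$ and $2kn$ bits.
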